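# When can the smoothing dichotomy be detected from the kernel windows?

Claude

*Autonomous unpublished manuscript*

In random-design regression with long-range dependent Gaussian-subordinated errors, Nadaraya–Watson estimates at distinct points are asymptotically independent below a critical bandwidth. Csörgő and Mielniczuk suggested locating this bandwidth by testing. We bound what any test can achieve from the time-stamped observations in the kernel windows. Suppose that the latent covariances are convex and regularly varying with index $-\alpha$, that no function of the error has Hermite rank below the rank $m$ of the error itself, and that $m\alpha<1/2$. Then, at every constant multiple of the critical bandwidth, these observations are mutually contiguous with those generated by independent errors. The limiting problem is to distinguish Brownian motion from Brownian motion plus an independent Hermite process. We prove that these two laws are equivalent exactly when the self-similarity index exceeds $3/4$, extending Cheridito's theorem to all Hermite ranks. For smooth models and undersmoothing power-law bandwidths, the limiting covariance of two estimates is consistently estimable from the windows if and only if they contain at least order $n^{1/2}$ observations.

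*Keywords:* bandwidth choice; contiguity; Hermite processes; kernel estimators; long-range dependence; mixed fractional Brownian motion; smoothing dichotomy

## 1. Introduction

Suppose that we observe $(X_i,Y_i)$, $i=1,\dots,n$, where

$$Y_i=g(X_i)+\epsilon_i,\qquad \epsilon_i=G(Z_i,X_i),\qquad E(\epsilon_i\mid X_i)=0. \tag{1.1}$$

The $X_i$ are independent with density $f$ on $\mathbb R^d$, and $G$ is a Borel function. The latent sequence $\{Z_i\}$ is stationary Gaussian with standard normal marginals, is independent of the design, and satisfies

$$r(k)=E(Z_1Z_{1+k})=k^{-\alpha}L(k),\qquad k\ge1,\quad 0<\alpha<1, \tag{1.2}$$

with $L$ slowly varying and eventually positive. Write $(Z,X,\epsilon)$ for $(Z_1,X_1,\epsilon_1)$.

Csörgő and Mielniczuk (1999) found a smoothing dichotomy for kernel estimates of $g(x_1),\dots,g(x_l)$ with bandwidth $b_n$. Let $m$ be the Hermite rank of the errors, with $m\alpha<1$. The estimates become independent if $nb_n^dr^m(n)\to0$ and completely dependent if $nb_n^dr^m(n)\to\infty$. On the borderline, their limit is Gaussian white noise plus a common Hermite variable. At the end of their Section 2, these authors proposed a heuristic rule: test the estimates for independence, for instance with bootstrap replicas, and cap the bandwidth at the largest value that is accepted.

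We ask how well such a test can work. Replicas obtained by resampling pairs, or blocks of pairs, at bandwidth $b_n$ use only the responses whose design points lie in the kernel windows. We therefore allow every function of these responses, their time indices and the whole design.

The answer changes at $m\alpha=1/2$, a value that plays no role in the dichotomy itself. Theorem 1 treats $m\alpha<1/2$, assuming convexity of $r$ and a rank condition that is empty for $m=1$. For small bandwidths, the window data are then close in total variation to data with independent errors. On the entire borderline the two laws remain mutually contiguous, although the limiting correlation of the estimates can be arbitrarily close to one. The theorem also gives the exact limiting power of the best test.

As a consequence, Theorem 2 determines when adding a Hermite process to Brownian motion produces an equivalent law. Theorem 3 shows that the threshold is sharp for smooth models and power-law bandwidths, by constructing a consistent estimator of the limiting covariance on the other side of it. Theorem 1\* gives a lower bound for tests using the whole sample, when $G$ may vary with $n$ and is only Hölder continuous in $x$.

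The dichotomy was extended to other error processes by Csörgő and Mielniczuk (2000), Mielniczuk and Wu (2004) and Kulik and Lorek (2011). The last paper points out the difficulty of checking the small-bandwidth condition and studies cross-validation. Yang (2001) obtained minimax rates for estimating $g$, and Lahiri (1993) showed that the block bootstrap can fail under long memory. These works do not give lower bounds for tests of the regime.

The closest probabilistic result is that of Cheridito (2001), who found the threshold $3/4$ for Brownian motion plus fractional Brownian motion. See van Zanten (2007) and Cai *et al.* (2016) for Gaussian extensions. We know of no earlier result for Hermite rank two or more.

Our proof uses the truncated second-moment method (Ingster and Suslina 2003) and Pólya's (1949) decomposition of a convex covariance. Truncating a field at every scale is an idea from Gaussian multiplicative chaos; see Berestycki (2017). Shamov (2016) relates that theory to absolutely continuous random shifts.

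## 2. Results and discussion

Fix distinct points $x_1,\dots,x_l$, let $b_n\to0$, put $K_b(x)=b^{-d}K(x/b)$ and define

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{b_n}(x-X_i),\qquad \hat g_n(x)=\frac1{n\hat f_n(x)}\sum_{i=1}^nK_{b_n}(x-X_i)Y_i .$$

Let $H_a$ be the monic Hermite polynomials for the standard normal density $\varphi$. Set $c_a(x)=E\{G(Z,x)H_a(Z)\}$, and let $m$ be the least $a\ge1$ such that $c_a(x_j)\ne0$ for some $j$. For an integer $q\ge1$ with $q\alpha<1$, put

$$a_{qn}^2=\frac{(1-q\alpha)(2-q\alpha)}{2\,q!\,r^q(n)}.$$

Dobrushin and Major (1979) and Taqqu (1979) proved that, in finite-dimensional distributions,

$$\frac{a_{qn}}n\sum_{i\le nt}H_q(Z_i)\longrightarrow Y_q^*(t). \tag{2.1}$$

Here $Y_q^*$ is the Hermite process of rank $q$ and self-similarity index $H=1-q\alpha/2$. It has continuous paths and stationary ergodic increments, and $Y_q^*(1)$ has unit variance and no atoms.

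The following conditions are needed only for statements about $\hat g_n$.

- $\mathbb A_1$: $K$ is the $d$-fold product of a bounded symmetric density supported in $[-1,1]$.
- $\mathbb A_2$: $f$ and $g$ are of class $C^2$ near each $x_j$, and $f(x_j)>0$.
- $\mathbb A_3$: Near each $x_j$, the functions $c_0,\dots,c_{m-1}$ vanish and $G(z,\cdot)$ is of class $C^2$. There $G$ and its first two $x$-derivatives are dominated by a function of $z$ in $L^4(\varphi)$. Also, $EG^2(Z,x_j)>0$.

Assume these conditions, $m\alpha<1$, and

$$nb_n^d\to\infty,\qquad nb_n^{d+4}\to0,\qquad nb_n^d/a_{mn}^2\to C_b^2\in[0,\infty). \tag{2.2}$$

Then Theorems 2 and 3 of Csörgő and Mielniczuk (1999) give

$$(nb_n^d)^{1/2}\big(\hat g_n(x_j)-g(x_j)\big)_{j\le l}\xrightarrow{\mathcal D}\Big(\frac{C_bc_m(x_j)}{m!}Y_m^*(1)+\sigma(x_j)N_j\Big)_{j\le l}, \tag{2.3}$$

where the $N_j$ are standard normal, independent of each other and of $Y_m^*$, and $\sigma^2(x)=EG^2(Z,x)\int K^2/f(x)$.

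Let $V_n=\bigcup_j(x_j+[-b_n,b_n]^d)$. The *window data* are the ordered sequence

$$O_i=(X_i,\;Y_iI\{X_i\in V_n\}),\qquad i=1,\dots,n.$$

Denote their law by $P_n$. Let $Q_n$ be their law for the same $f,g,G$ when the $Z_i$ are independent. Our rank condition is the following.

- $\mathbb B_q$: For some neighbourhood $U$ of $\{x_1,\dots,x_l\}$, we have $E\{H_a(Z)\mid X,\epsilon\}=0$ almost surely on $\{X\in U\}$ for $1\le a<q$.

Thus, locally, no function of the error has Hermite rank below $q$. This notion of rank goes back to Dehling and Taqqu (1989). Condition $\mathbb B_1$ is empty, and $\mathbb B_2$ holds whenever $G$ is even in $z$.

There are examples with $q=m$ for every $q$. Let $G^{(q)}$ be the sign of a monic polynomial of degree $q$ with least $L^1(\varphi)$ norm. Differentiating the norm shows that $G^{(q)}$ is orthogonal to all polynomials of lower degree. Its coefficient $c_q$ therefore equals that least norm and is positive. For $\epsilon=G^{(q)}(Z)$, which is a symmetric sign, we have $E\{H_a(Z)\mid\epsilon\}=c_a\epsilon$. Hence $\mathbb B_q$ holds.

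Put

$$p_n=P(X\in V_n),\qquad \pi_n=E\big[I\{X\in V_n\}\,E\{H_q(Z)\mid X,\epsilon\}^2\big]\le q!\,p_n,$$

and let $W$ be a standard Brownian motion on $[0,1]$, independent of $Y_q^*$.

**Theorem 1.** *Suppose that the sequence $r(0),r(1),\dots$ is convex, that $q\alpha<1/2$ and that $\mathbb B_q$ holds.*

*(i) If $np_nr^q(n)$ is bounded, then $P_n$ and $Q_n$ are mutually contiguous.*

*(ii) Suppose in addition that $n\pi_nr^q(n)\to\kappa$, and define $\tau\ge0$ by*

$$\tau^2=\frac{2\kappa}{q!\,(1-q\alpha)(2-q\alpha)}.$$

*Then the law of $W+\tau Y_q^*$ has an almost surely positive density $\Lambda$ with respect to Wiener measure, and $dP_n/dQ_n\xrightarrow{\mathcal D}\Lambda(W)$ under $Q_n$. If $\kappa=0$, the total variation distance between $P_n$ and $Q_n$ tends to zero.*

*(iii) If instead $n\pi_nr^q(n)\to\infty$ and $p_n=O(\pi_n)$, this distance tends to one.*

Convexity holds for fractional Gaussian noise, for fractionally integrated white noise and for $r(k)=(1+k/A)^{-\alpha}$, $A>0$.

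In case (ii), the Neyman–Pearson lemma shows that the largest power attainable at level $a\in(0,1)$ converges to

$$1-\sup_{c>0}\big[E\min\{\Lambda(W),c\}-ca\big]<1 .$$

This applies even to a statistician who knows $f$, $g$, $G$ and the alternative covariance $r$.

For the proposed bandwidth rule, define the critical bandwidth by $n(b_n^*)^d=a_{mn}^2$. Suppose that at each bandwidth a test is applied to the corresponding window data, with level at most $a_n$ under independent errors.

**Corollary.** *Let the assumptions of Theorem 1 hold with $q=m$, and let $f$ be bounded near each $x_j$. Fix any $C>0$. If $\limsup a_n<1$, the probability of accepting independence at bandwidth $Cb_n^*$ has a positive lower limit. If $a_n\to0$, this probability tends to one.*

The two assertions are the two directions of contiguity in Theorem 1(i). At a fixed level, the largest accepted bandwidth thus exceeds any given multiple of $b_n^*$ with non-vanishing probability. If the level tends to zero, however slowly, its ratio to $b_n^*$ tends to infinity in probability.

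The limiting problem has a threshold of its own. The case $q=1$ below is due to Cheridito (2001).

**Theorem 2.** *Let $Y_q^*$ be a Hermite process of any rank $q\ge1$ and index $H\in(1/2,1)$, independent of $W$, and let $\tau>0$. The laws of $W+\tau Y_q^*$ and $W$ on $C[0,1]$ are equivalent if $H>3/4$ and mutually singular if $H\le3/4$.*

Now take $l=2$. The two components of the limit in (2.3) have covariance

$$\Gamma=C_b^2c_m(x_1)c_m(x_2)/(m!)^2,$$

and they are independent exactly when $\Gamma=0$. To estimate $\Gamma$, let $k_n=\lfloor\log\log n\rfloor$. At level $k$, form $2^k$ consecutive blocks $I$ of length $\ell=\lfloor n2^{-k}\rfloor$, and write $\bar u_I$ for the mean of a sequence $u$ over $I$. Define

$$[u,v]_k=\ell b_\ell^d\,2^{-k}\sum_I\bar u_I\bar v_I,\qquad [u,v]=\frac1{k_n}\sum_{k=k_n+1}^{2k_n}[u,v]_k,$$

$$U^{(j)}_i=K_{b_n}(x_j-X_i)\{Y_i-\hat g_n(x_j)\},\qquad \hat\Gamma_n=\frac{[U^{(1)},U^{(2)}]}{\hat f_n(x_1)\hat f_n(x_2)}.$$

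This statistic uses only the window data, and does not involve $m$, $\alpha$ or $L$.

**Theorem 3.** *Let $b_n=cn^{-\delta}$, where $c>0$ and $1/(d+4)<\delta<1/d$. Fix $m\ge1$, and consider all models of rank $m$ satisfying $\mathbb A_1$–$\mathbb A_3$, $m\alpha<1$ and (2.2).*

*(i) If $\delta\le1/(2d)$, then $\hat\Gamma_n\to\Gamma$ in probability in each of these models.*

*(ii) If $\delta>1/(2d)$, no function of the window data is consistent for $\Gamma$ in all of them. Indeed, a statistic that tends to zero in probability whenever $C_b=0$ also does so in a model with any prescribed $\Gamma>0$.*

The dividing line is $nb_n^d\asymp n^{1/2}$. For $d\ge4$, every bandwidth in the theorem falls under (ii).

Finally, the restriction to window data can be removed if $G$ is allowed to change with $n$.

**Theorem 1\*.** *Suppose that $\alpha<1/2$ and that $\mathbb A_1$ and $\mathbb A_2$ hold. Let $0<\beta\le1$ and $\Gamma>0$, and assume that $nb_n^{d+4}\to0$ and $nb_n^{d+2\beta}r(n)\to\infty$. There are functions $G_n$ such that $EG_n(Z,x)=0$, $EG_n^2(Z,x)\to1$ uniformly in $x$ and, for large $n$,*

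$$E\{G_n(Z,x)-G_n(Z,y)\}^2\le|x-y|^{2\beta},$$

*with the following property. Under (1.1) with $G=G_n$, the law of the whole sample is mutually contiguous with its law under independent standard normal errors. Nevertheless, the left side of (2.3) converges in distribution to $(\Gamma^{1/2}N_0+\sigma(x_j)N_j)_{j\le l}$, where $N_0,\dots,N_l$ are independent standard normal and $\sigma^2(x)=\int K^2/f(x)$.*

For example, when $d=\beta=1$, such bandwidths exist for every $\alpha<2/5$.

## 3. Estimation and detection: a comparative discussion

There is a simple heuristic for the value $1/2$. The windows contain about $N=nb_n^d$ observations at random times. Dependence affects their average through the sum of their covariances, whose relative size is $Nr^m(n)$. A quadratic test responds to the sum of the squared covariances, which is of order

$$\frac{N^2}{n}\sum_{k=1}^nr^{2m}(k).$$

If $m\alpha<1/2$, this has order $\{Nr^m(n)\}^2$ and is bounded on the borderline. If $m\alpha>1/2$, it has order $N^2/n$ and diverges there. It is therefore the stronger memory that escapes detection at the bandwidth where it starts to matter.

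For $m=1$ this calculation is essentially the Hilbert–Schmidt criterion for Gaussian measures, which we use for Theorem 1\*. For $m\ge2$, comparison of the latent Gaussian vectors cannot work. By Theorem 1(iii), applied with $G(z,x)=z$, the latent values at the window times are already asymptotically singular to independent ones. It is the transformation $G$ that hides their dependence.

The restrictions in the lower bounds matter. For a fixed model, Theorem 1(iii) shows that windows of a larger order can reveal the dependence. Theorem 1\* shows that this remedy is not uniform over its Hölder class. If $\mathbb B_m$ fails, nonlinear functions of the responses may reveal dependence earlier, and the Corollary does not apply. We do not know whether convexity can be dropped from Theorem 1.

## 4. Proofs

We use standard Gaussian tools (Bogachev 1998) and Le Cam's first lemma (van der Vaart 1998, Lemma 6.4). If $\psi\in L^2(\varphi)$ is orthogonal to $H_0,\dots,H_{a-1}$ and $I$ consists of $\ell$ consecutive integers, Mehler's formula gives

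$$E\Big\{\sum_{i\in I}\psi(Z_i)\Big\}^2\le\|\psi\|_2^2\sum_{i,i'\in I}|r(|i-i'|)|^a. \tag{4.1}$$

For $a\alpha<1$ the last sum is $O\{\ell^2r^a(\ell)\}$. With exponent $a+1$ it is $o\{\ell^2r^a(\ell)\}$.

**Proof of Theorem 1.** We first prove (ii). Write $p=p_n$ and $\Lambda_n=dP_n/dQ_n$. The density exists because $r(k)\to0$ makes the covariance matrices nonsingular. All estimates are for sufficiently large $n$.

*Step 1: one observation.* Let $\mu$ be the law of $O_1$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Put $h_a(O_1)=E\{H_a(Z)\mid O_1\}$ for $a\ge1$. Then $h_a=0$ for $a<q$, $\|h_q\|^2=\pi_n$, and every $h_a$ vanishes when $X\notin V_n$. Jensen's inequality and hypercontractivity give

$$\|h_a\|^2\le p\,a!,\qquad \|h_a\|_{L^4(\mu)}\le p^{1/4}(3^aa!)^{1/2}.$$

For $0<s<1$ let $H_a(w;s)=s^{a/2}H_a(ws^{-1/2})$. This is the mean of $H_a$ under the law $N(w,1-s)$. If $Z$ is given that law, $O_1$ therefore has $\mu$-density $1+\xi(w,s)$, where

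$$\xi(w,s)=\sum_{a\ge q}\frac{H_a(w;s)}{a!}\,h_a .$$

Since $H_a(w;s)=E(w+\sqrt{-s}\,Z)^a$, we have $|H_a(w;s)|\le2^a\{|w|^a+(2s)^{a/2}(a!)^{1/2}\}$. Using $\sum_a x^a(a!)^{-1/2}\le2^{1/2}e^{x^2}$, we obtain

$$\|\xi(w,s)\|_{L^t(\mu)}\le Cp^{1/t}(|w|+s^{1/2})^qe^{12w^2},\qquad t=2,4,\quad s\le1/48. \tag{4.2}$$

Mixing normal laws also gives

$$E\,\xi(w+v^{1/2}Z,\,s+v)=\xi(w,s),\qquad s+v<1. \tag{4.3}$$

*Step 2: decomposition into scales.* By convexity, $\nu(T)=T\{r(T-1)-2r(T)+r(T+1)\}\ge0$. Summing twice yields

$$r(k)=\sum_{T\ge1}\nu(T)(1-k/T)_+ .$$

Each triangular term is the covariance of a finite moving average. Choose $\theta$ and $\eta$ such that

$$\alpha<\theta<1/(2q),\qquad 2q\alpha<\eta<\alpha/\theta .$$

Put $J=\lfloor\eta\log_2n\rfloor$ and $\ell_j=n2^{-j}$. We may write

$$Z_i=\zeta_{0,i}+\dots+\zeta_{J,i}+\zeta_{*,i}$$

with independent stationary Gaussian sequences. Here $\zeta_0$ carries the terms $T>n$, $\zeta_j$ the terms $\ell_j<T\le\ell_{j-1}$, and $\zeta_*$ the terms $T\le\ell_J$.

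Let $S_{j,i}=\zeta_{0,i}+\dots+\zeta_{j,i}$, with variance $s_j$. The triangular representation shows that $s_j\le2r(\lfloor\ell_j/2\rfloor)$ and

$$E(\zeta_{j,i}-\zeta_{j,i'})^2\le E(S_{j,i}-S_{j,i'})^2\le2s_j|i-i'|/\ell_j. \tag{4.4}$$

Fix a large $R$ and set $u_j=R\,r^{1/2}(n)2^{j\theta/2}$ and $\rho=(\theta-\alpha)/2$. Potter's bounds for regularly varying functions, the choice of $\eta$ and the boundedness of $npr^q(n)$ give

$$s_j\le CR^{-2}2^{-\rho j}u_j^2\quad(j\le J),\qquad u_J\to0,\qquad n\ell_Jp^2\to0. \tag{4.5}$$

Let $A_j=\{\max_{i\le n}|\zeta_{j,i}|\le u_j\}$ and $A=A_0\cap\dots\cap A_J$. By (4.4) and the Sudakov–Fernique comparison with Brownian motion, the maximum of $\zeta_j$ over an interval of length $\ell_j$ has mean at most $2s_j^{1/2}$. Gaussian concentration and a union bound now yield

$$P(A^c)\le\sum_{j\ge0}2^{j+1}\exp(-cR^22^{\rho j}), \tag{4.6}$$

which tends to zero as $R\to\infty$.

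Put $\xi_{j,i}=\xi(S_{j,i},s_j)$ and define

$$\tilde\Lambda_j(o_1,\dots,o_n)=E\Big[I_A\prod_{i=1}^n\{1+\xi_{j,i}(o_i)\}\Big].$$

Without $I_A$, the function $\tilde\Lambda_J$ would be the $Q_n$-density of the model in which the $\zeta_{*,i}$ are replaced by independent variables. Given the design, this replacement does not affect the law of the window data unless two window times are less than $\ell_J$ apart. That event has probability at most $n\ell_Jp^2$. Hence

$$E_{Q_n}|\Lambda_n-\tilde\Lambda_J|\le P(A^c)+2n\ell_Jp^2. \tag{4.7}$$

*Step 3: the effect of one scale.* Put $\beta_j=C_1p^{1/2}u_j^q$. These numbers increase with $j$, and $n\beta_j^2\le C_R2^{jq\theta}$. For $C_1$ large, (4.2) and (4.5) show that $\|\xi_{j,i}\|\le\beta_j$ whenever $|\zeta_{a,i}|\le u_a$ for all $a\le j$. They also show that $E_{j-1}\|\xi_{j,i}\|^2\le\beta_j^2$ on $A_0\cap\dots\cap A_{j-1}$, where $E_{j-1}$ is expectation given $\zeta_0,\dots,\zeta_{j-1}$.

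Let $\omega=1-2q\theta>0$. We claim that, on this event, for $1\le j\le J$, real $t$ and fixed $v_i\in L^2(\mu)$ with $\|v_i\|\le\beta_j$,

$$E_{j-1}\Big[I_{A_j}\exp\Big\{t\sum_i\langle\xi_{j,i}-\xi_{j-1,i},v_i\rangle\Big\}\Big]\le\exp\{C_R(|t|+t^2)2^{-\omega j}\}. \tag{4.8}$$

Set $D_i=\langle\xi_{j,i}-\xi_{j-1,i},v_i\rangle I\{|\zeta_{j,i}|\le u_j\}$. Then $|D_i|\le2\beta_j^2$, and the left side of (4.8) is at most $E_{j-1}\exp(t\sum_iD_i)$. Without its indicator, $D_i$ has conditional mean zero by (4.3). The Cauchy–Schwarz inequality therefore gives

$$\sum_i|E_{j-1}D_i|\le n\beta_j^2P(|\zeta_{j,1}|>u_j)^{1/2}\le C_R2^{jq\theta}\exp(-c2^{\rho j})\le C_R2^{-\omega j}.$$

Divide $(0,n]$ into $2^{j-1}$ intervals of length $\ell_{j-1}$. The sum of the $D_i$ over one interval is bounded in absolute value by $C_R2^{-j(1-q\theta)}$. The sums over odd-numbered intervals are conditionally independent, because the covariance of $\zeta_j$ vanishes from lag $\ell_{j-1}$ onwards. The same holds for even-numbered intervals.

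Separate the two families by the Cauchy–Schwarz inequality and apply Hoeffding's lemma to the centred sums. The resulting exponent is at most

$$C_Rt^2\,2^j\,2^{-2j(1-q\theta)}=C_Rt^22^{-\omega j}.$$

This proves (4.8).

*Step 4: removal of the fine scales.* Let primes denote an independent copy of the latent sequences, and put

$$\Omega(j,j')=\sum_i\langle\xi_{j,i},\xi'_{j',i}\rangle .$$

On $A\cap A'$ the squares of the summands add up to at most $n\beta_J^4=O(np^2)=o(1)$. Each $\xi_{j,i}$ has $\mu$-mean zero, so

$$E_{Q_n}(\tilde\Lambda_j\tilde\Lambda_{j'})=E\Big[I_{A\cap A'}\prod_i\{1+\langle\xi_{j,i},\xi'_{j',i}\rangle\}\Big]=\{1+o(1)\}E\big[I_{A\cap A'}e^{\Omega(j,j')}\big]. \tag{4.9}$$

Fix $k$, and let $(j,j')$ be one of $(k,k)$, $(J,k)$ and $(J,J)$. Move from $(0,0)$ to $(k,k)$ by raising the indices alternately. Continue to $(J,J)$ in the same way, or to $(J,k)$ by raising only the first index.

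Each move reveals one new independent scale. The vectors belonging to the other copy are at the same or a coarser scale, so they may serve as the $v_i$ in (4.8). Also $|\Omega(0,0)|\le C_R$ on $A_0\cap A_0'$. Successive conditioning gives

$$E\big[I_{A\cap A'}e^{2\Omega(j,j')}\big]\le C_R, \tag{4.10}$$

$$E\big[I_{A\cap A'}e^{t\{\Omega(j,j')-\Omega(k,k)\}}\big]\le\exp\{C_R(|t|+t^2)2^{-\omega k}\}, \tag{4.11}$$

with constants independent of $k$ and $n$.

Apply Markov's inequality to (4.11) with $t=\pm2^{\omega k/2}$. It shows that $I_{A\cap A'}\{\Omega(j,j')-\Omega(k,k)\}\to0$ in probability as $k\to\infty$, uniformly for large $n$. Bound (4.10) makes the exponentials in (4.9) uniformly integrable. Expanding the square, we conclude that

$$E_{Q_n}\tilde\Lambda_J^2\le C_R,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}E_{Q_n}(\tilde\Lambda_J-\tilde\Lambda_k)^2=0. \tag{4.12}$$

By (4.6), (4.7) and (4.12), the sequence $\Lambda_n$ is uniformly integrable under $Q_n$.

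*Step 5: the score process.* Let $T_n(t)=r^{q/2}(n)\sum_{i\le nt}h_q(O_i)$. The fourth moments of its summands add up to $O\{npr^{2q}(n)\}=o(1)$. Under $Q_n$, Lyapunov's theorem therefore gives finite-dimensional convergence to $\kappa^{1/2}W$.

Under $P_n$ the summands are independent given the latent sequence. Put

$$\psi_n(Z)=E\{h_q(O_1)\mid Z\},\qquad v_n(Z)=E\{h_q^2(O_1)\mid Z\}.$$

By the conditional Cauchy–Schwarz inequality, both functions have $L^2(\varphi)$ norm $O(p)$. Moreover, $Ev_n(Z)=\pi_n$, while $E\{\psi_n(Z)H_a(Z)\}$ equals zero for $a<q$ and $\pi_n$ for $a=q$. Thus (4.1) gives

$$\sum_{i\le nt}\psi_n(Z_i)=\frac{\pi_n}{q!}\sum_{i\le nt}H_q(Z_i)+o_P\{npr^{q/2}(n)\}. \tag{4.13}$$

By (2.1), the conditional mean of $T_n$ converges to $\kappa^{1/2}\tau Y_q^*$.

By (4.1) applied to $v_n-\pi_n$, the conditional variance of $T_n(t)$ tends in probability to $\kappa t$. The conditional Lyapunov sum tends to zero in mean. Hence the conditional characteristic functions of the centred process converge in probability to those of $\kappa^{1/2}W$. It follows that, under $P_n$,

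$$T_n\longrightarrow\kappa^{1/2}(W+\tau Y_q^*) \tag{4.14}$$

in finite-dimensional distributions, with $W$ and $Y_q^*$ independent.

*Step 6: the likelihood ratio depends only on the score.* Fix $R$ and $k$. Divide $(0,n]$ into $B\ge2^k$ equal intervals, with $B$ a power of two. Let $\Delta T_n\in\mathbb R^B$ be the corresponding increments of $T_n$.

Write $i^*$ for the last index in the interval containing $i$, and put $\bar\xi_i=h_qH_q(S_{k,i^*};s_k)/q!$. Orthogonality of the Hermite polynomials and (4.4) give

$$E\sum_i\|\xi_{k,i}-\bar\xi_i\|^2\le Cnp\,(s_k^{q+1}+s_k^q2^k/B)\le o(1)+C_k/B. \tag{4.15}$$

Furthermore, $\sum_i\bar\xi_i(O_i)=\vartheta\cdot\Delta T_n$, where the vector $\vartheta$ depends only on $S_k$ and is bounded on $A$ uniformly in $n$.

On $A$, the sum $V=\sum_i\|\xi_{k,i}\|^2$ is at most $C_{R,k}$, and $\sum_i\|\xi_{k,i}\|^4_{L^4(\mu)}\to0$ by (4.2). Hence, under $Q_n$ and uniformly over latent paths in $A$,

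$$\log\prod_i\{1+\xi_{k,i}(O_i)\}=\sum_i\xi_{k,i}(O_i)-V/2+o_P(1).$$

The product has second moment at most $e^V$. For $M>0$ define

$$F_n(y)=E\big[I_A\min\{M,e^{\vartheta\cdot y-V/2}\}\big],\qquad y\in\mathbb R^B .$$

These functions are bounded and Lipschitz uniformly in $n$. The expansion and (4.15) imply

$$\limsup_nE_{Q_n}|\tilde\Lambda_k-F_n(\Delta T_n)|\le C_{R,k}/M+M(C_k/B)^{1/2}.$$

Choose $R$, $k$, $M$ and $B$ large, in that order. By (4.6), (4.7) and (4.12), this makes $\limsup_nE_{Q_n}|\Lambda_n-F_n(\Delta T_n)|$ as small as we wish.

Now take any subsequential joint limit $(\Lambda_\infty,T)$, under $Q_n$, of $\Lambda_n$ and the values of $T_n$ at dyadic times. The Arzelà–Ascoli theorem and Fatou's lemma show that $\Lambda_\infty$ is an $L^1$ limit of functions of $T$. It is therefore itself a function of $T$. By uniform integrability and (4.14),

$$E\{\Lambda_\infty\phi(T)\}=E\,\phi\{\kappa^{1/2}(W+\tau Y_q^*)\}$$

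for every bounded continuous function $\phi$ of finitely many dyadic coordinates.

If $\kappa=0$, then $\Lambda_\infty=1$, and uniform integrability gives convergence in total variation. If $\kappa>0$, then $W+\tau Y_q^*$ has a density $\Lambda$ with respect to Wiener measure, and $\Lambda_\infty=\Lambda(\kappa^{-1/2}T)$.

Conditioning on $Y_q^*$ shows that the law of $W+\tau Y_q^*$ is quasi-invariant under every Cameron–Martin shift. The set $\{\Lambda>0\}$ is consequently invariant under each such shift, up to a Wiener null set. By the zero–one law for Gaussian measures it has probability one. This proves (ii).

The proof applies along any subsequence on which $n\pi_nr^q(n)$ converges. All the resulting limits of $\Lambda_n$ are positive with mean one, so Le Cam's first lemma gives (i).

For (iii), the sum $\sum_ih_q(O_i)$ is $O_P\{(n\pi_n)^{1/2}\}$ under $Q_n$. Under $P_n$ it differs from $\sum_i\psi_n(Z_i)$ by a term of that order. Relation (4.13) did not use boundedness of $npr^q(n)$. Together with (2.1) and $P\{Y_q^*(1)=0\}=0$, it shows that $(n\pi_n)^{-1/2}|\sum_ih_q(O_i)|\to\infty$ in $P_n$-probability. ∎

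**Proof of Theorem 1\*.** Put $\lambda_n^2=\Gamma a_{1n}^2/(nb_n^d)$, so that $\lambda_n=o(b_n^\beta)$, and let

$$\chi_n(x)=\lambda_n\min\big\{1,(2-\min_j|x-x_j|_\infty/b_n)_+\big\}.$$

First consider the errors

$$\{1-\chi_n^2(X_i)\}^{1/2}\tilde Z_i+\chi_n(X_i)Z_i, \tag{4.16}$$

where the $\tilde Z_i$ are additional independent standard normal variables. Given the design, these errors are Gaussian with covariance $I+\Delta$. The matrix $\Delta$ has zero diagonal and off-diagonal entries $\chi_n(X_i)\chi_n(X_{i'})r(|i-i'|)$. Its eigenvalues $e_i$ are at least $-\lambda_n^2\ge-1/2$.

The two Kullback–Leibler divergences between this model and the independent one therefore add up to

$$\frac12E\sum_i\frac{e_i^2}{1+e_i}\le E\operatorname{tr}\Delta^2\le C\lambda_n^4b_n^{2d}n^2r^2(n)=O(1),$$

where we used $2\alpha<1$. This implies mutual contiguity.

In the windows $\chi_n=\lambda_n$. The first term of (4.16) gives the usual limit $(\sigma(x_j)N_j)_{j\le l}$ for independent errors, and the contribution of $g$ is negligible by $\mathbb A_1$, $\mathbb A_2$ and $nb_n^{d+4}\to0$. With $\bar Z_n$ the latent sample mean,

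$$\frac1n\sum_iK_{b_n}(x_j-X_i)Z_i=\{f(x_j)+o(1)\}\bar Z_n+O_P\{(nb_n^d)^{-1/2}\}.$$

The second term of (4.16) thus contributes $\Gamma^{1/2}a_{1n}\bar Z_n+o_P(1)$. Since $\bar Z_n$ is independent of the design and the $\tilde Z_i$, the stated limit follows.

It remains to put (4.16) into the form (1.1). With $\Phi$ the normal distribution function, take

$$G_n(z,x)=\{1-\chi_n^2(x)\}^{1/2}\Phi^{-1}(kz-\lfloor kz\rfloor)+\chi_n(x)\frac{\lfloor kz\rfloor+1/2}{k},$$

setting $G_n=0$ when $kz$ is an integer. This function is odd in $z$, so it has mean zero.

For fixed $n$, the density of $(Z_1,\dots,Z_n)$ is the $L^1$ limit of its averages over cubes of side $1/k$. Up to a total variation error vanishing as $k\to\infty$, the fractional parts are therefore independent uniform variables, independent of the integer parts. Once they are so replaced, undoing the rounding shifts Gaussian means by at most $1/k$, which is also negligible in total variation.

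We can thus choose $k=k(n)\to\infty$ so that the sample law is within $1/n$ of that generated by (4.16). The density of $kZ-\lfloor kZ\rfloor$ tends uniformly to one. The variance and Hölder assertions follow from this, from $\lambda_n\to0$ and from $|\chi_n(x)-\chi_n(y)|\le\lambda_nb_n^{-\beta}|x-y|^\beta$. ∎

**Proof of Theorem 2.** Let $H>3/4$ and $\alpha=2(1-H)/q$, so that $q\alpha<1/2$. Apply Theorem 1 with $r(k)=(1+k)^{-\alpha}$, $G=G^{(q)}$, $d=l=1$, $x_1=0$ and $X$ uniform on $[-1,1]$. Here $p_n=b_n$ and $\pi_n=c_q^2b_n$. Taking $b_n$ proportional to $n^{q\alpha-1}$ produces any prescribed $\tau>0$, and equivalence follows from part (ii).

Let $H\le3/4$. For a path $w$, let $\mathcal V_k(w)$ be the sum of its squared increments over the dyadic intervals of length $2^{-k}$. Put

$$F_N(w)=\frac1N\sum_{k=N+1}^{2N}2^{k(2H-1)}\{\mathcal V_k(w)-1\}.$$

We have $E\mathcal V_k(W)=1$ and $\operatorname{cov}\{\mathcal V_k(W),\mathcal V_{k'}(W)\}=2^{1-\max(k,k')}$. Since $2H-1\le1/2$, it follows that $EF_N^2(W)=O(1/N)$.

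Self-similarity and the ergodic theorem give $2^{k(2H-1)}\mathcal V_k(Y_q^*)\to1$ in $L^1$. The cross term in $2^{k(2H-1)}\mathcal V_k(W+\tau Y_q^*)$ has mean zero and variance $4\tau^22^{-k(2-2H)}$. Hence $F_N(W+\tau Y_q^*)\to\tau^2$ in probability, whereas $F_N(W)\to0$. Almost sure convergence along a common subsequence proves singularity. ∎

**Proof of Theorem 3.** Put $\gamma=1-\delta d$ and $N(\ell)=\ell b_\ell^d=c^d\ell^\gamma$.

For (ii), we have $\gamma<1/2$. Fix $f$ and $g$ satisfying $\mathbb A_2$, and take $G=G^{(m)}$. If $r(k)=(1+k)^{-\alpha'}$ with $\gamma<m\alpha'<1/2$, then $C_b=0$. By Theorem 1(ii), a statistic tending to zero in this model also tends to zero under $Q_n$. By Theorem 1(i), it then tends to zero when $r(k)=(1+k/A)^{-\gamma/m}$. In the latter model $\Gamma$ is a positive constant times $A^\gamma$, and $A>0$ is arbitrary.

For (i), we have $1/2\le\gamma<1$. All estimates below are uniform in $k_n<k\le2k_n$, where $2^k\le(\log n)^2$. For $x=x_1$ or $x_2$, write $K_i=K_{b_n}(x-X_i)$ and $d_i=K_i\{g(X_i)-g(x)\}$. Let $e=\hat g_n(x)-g(x)$, which is $O_P\{N(n)^{-1/2}\}$ by (2.3). Decompose

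$$U_i=M_i+D_i+\mu_n+R_i,$$

where

$$M_i=E(K_i\epsilon_i\mid Z_i),\qquad D_i=K_i\epsilon_i-M_i,$$

$$\mu_n=Ed_1-eEK_1,\qquad R_i=d_i-Ed_i-e(K_i-EK_i).$$

Given the latent sequence, the $D_i$ are independent and centred. Their conditional variances are at most $v(Z_i)=E(K_i^2\epsilon_i^2\mid Z_i)$, and $\|v\|_2=O(b_n^{-d})$ by $\mathbb A_3$.

*The main term.* As a function of $Z_i$, the variable $M_i$ has Hermite rank at least $m$ and converges in $L^2(\varphi)$ to $f(x)G(\cdot,x)$. By (4.1),

$$a_{m\ell}\bar M_I=\frac{f(x)c_m(x)}{m!}\,\eta_I+o_{L^2}(1),\qquad \eta_I=\frac{a_{m\ell}}\ell\sum_{i\in I}H_m(Z_i).$$

Here $E\eta_I^2\to1$, and $E\eta_I^4$ is bounded by hypercontractivity.

Suppose that $h\ge1$ blocks lie between $I$ and $I'$. Every covariance linking the two blocks is then at most $Ch^{-\alpha/2}r(\ell)$ in absolute value. In the diagram formula for $\operatorname{cov}(\eta_I^2,\eta_{I'}^2)$, each diagram has $2a\ge2$ linking edges and $m-a$ edges within each block. Its contribution is at most

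$$Ca_{m\ell}^4\{h^{-\alpha/2}r(\ell)\}^{2a}r^{2(m-a)}(\ell)\le Ch^{-\alpha}.$$

Consequently $2^{-k}\sum_I\eta_I^2\to1$ in $L^2$. Since $N(\ell)/a_{m\ell}^2\to C_b^2$, we obtain $E[M,M]_k=O(1)$ and

$$[M^{(1)},M^{(2)}]\to f(x_1)f(x_2)\Gamma\quad\text{in }L^1. \tag{4.17}$$

*Terms containing $R$ or $\mu_n$.* Variance calculations give $[D,D]=O_P(\log^2n)$ and $[R,R]=O_P[\{b_n^2+N(n)^{-1}\}\log^2n]$. Since $Ed_1=O(b_n^2)$, we also have $\mu_n=O_P\{N(n)^{-1/2}\}$.

The mean of the $D_i$ over all the blocks at one level has $L^2$ norm $O\{N(n)^{-1/2}\}$. Hence $[\mu_n,\mu_n]$ and $[\mu_n,D]$ are $O_P(2^{-\gamma k_n})$, for either choice of windows. The other terms containing $R$ or $\mu_n$ tend to zero by the Cauchy–Schwarz inequality for $[\cdot,\cdot]$.

*The mixed terms.* The conditional variance of $[M^{(1)},D^{(2)}]_k$ is at most

$$[M^{(1)},M^{(1)}]_k\,\frac{N(\ell)}{2^k\ell}\,\max_I\frac1\ell\sum_{i\in I}v^{(2)}(Z_i).$$

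By (4.1), the maximum has expectation at most $Cb_n^{-d}\{1+(2^k\ell^{-\alpha/2})^{1/2}\}=O(b_n^{-d})$. Thus $E|[M^{(1)},D^{(2)}]_k|=O(2^{-\gamma k/2})$. The same holds with the windows interchanged.

*The product of the noise terms.* Write

$$[D^{(1)},D^{(2)}]=\sum_{i,i'}w_{ii'}D_i^{(1)}D_{i'}^{(2)}.$$

The windows are eventually disjoint, so $K_i^{(1)}K_i^{(2)}=0$ and $E|D_i^{(1)}D_i^{(2)}|=O(1)$. The diagonal is negligible because $\sum_iw_{ii}\le\max_kN(\ell)/\ell\to0$.

By conditional independence, the off-diagonal sum has second moment at most $Cb_n^{-2d}\sum w_{ii'}^2$. Level $k$ contributes at most $CN(n)2^{k(1-\gamma)}/(k_nn^2)$ to $w_{ii'}$, and only when $i$ and $i'$ share a block. At most $n^22^{-\max(k,k')}$ pairs share a block at both levels $k$ and $k'$. The second moment is therefore bounded by

$$\frac C{k_n^2}\sum_{k,k'}2^{(k+k')(1-\gamma)-\max(k,k')}\le\frac C{k_n^2}\sum_{k,k'}2^{-|k-k'|/2}=O(1/k_n),$$

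where the inequality uses $\gamma\ge1/2$. The assertion follows from (4.17) and $\hat f_n(x_j)\to f(x_j)$ in probability. ∎
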